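# Polynomial-Time Algorithms for Fisher Markets under an $\ell_r$ Law of Demand and for Fixed Points of $\ell_r$ Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that equilibria can be computed to high precision beyond the reach of the known convex programs. Fix any rational $r$ with $1<r<\infty$.

- *We compute an $\epsilon$-equilibrium of any Fisher market that obeys an $\ell_r$ version of the law of demand, in time polynomial in the size of the market and $\log(1/\epsilon)$. These markets include all those with linear and spending constraint utilities, and others that satisfy neither gross substitutability nor the classical law of demand.*
- *The same deterministic algorithm finds the fixed point of any $(1-\lambda)$-contraction of the cube in the $\ell_r$ norm, in time polynomial in the dimension, $\log(1/\lambda)$ and $\log(1/\epsilon)$. For general $r$, the earlier polynomial bound [HLSW25] concerns only the number of queries.*
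- *The algorithm solves polynomially many local convex programs, each of which yields a cut that is guaranteed only for distant points. We show that such cuts suffice.*

## 1 Introduction

Birnbaum, Devanur and Xiao [BDX10] gave a convex program for Fisher markets with spending constraint utilities. They were prompted by Vazirani's view [Vaz10] that a polynomial-time algorithm is a sign of such hidden structure. Their analysis of proportional response carried a second message: the natural geometry of a market need not be Euclidean, and gradient descent survives the change of geometry. Their convergence bounds are polynomial in $1/\epsilon$. We ask whether polynomial time in the strict sense, with a dependence on $\log(1/\epsilon)$, also survives a change of geometry, even when no convex program is at hand. We show that it does for every $\ell_r$ geometry with $1<r<\infty$. The proof uses nothing specific to markets, so it also applies to $\ell_r$ contractions.

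### 1.1 Fisher Markets and the Law of Demand of Order $r$

Throughout, $r\in(1,\infty)$ is a fixed rational, $\|\cdot\|$ is the $\ell_r$ norm, and
$$g(t)=\operatorname{sgn}(t)|t|^{r-1},\qquad \phi(t)=g^{-1}(t)=\operatorname{sgn}(t)|t|^{1/(r-1)}.$$
Both functions act on vectors coordinatewise. All constants, including the degrees of polynomials, may depend on $r$.

A market has $m$ goods in unit supply and $n$ buyers whose budgets $B_i$ sum to 1. At prices $p>0$, buyer $i$ demands a nonempty convex set $D_i(p)$ of bundles $x\ge0$ with $\langle p,x\rangle\le B_i$. We assume that $D_i$ has a closed graph. A *demand query* returns some bundle of $D_i(p)$ to any requested number of bits. The aggregate demand is $\sum_iD_i$.

A demand $D$ obeys the *law of demand of order $r$* if
$$\big\langle x-x',\,g(\phi(p)-\phi(p'))\big\rangle\le0\qquad\text{for all }x\in D(p),\ x'\in D(p').\tag{1}$$
For $r=2$ this is the classical law $\langle x-x',p-p'\rangle\le0$. The map $\phi$ makes (1) independent of the units in which goods are measured. If every buyer obeys the law, so does the aggregate.

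An *indexed* buyer spends a fraction $\sigma(\log p_2)$ of her budget on good 2 and the rest on good 1. Her spending constraint thus moves with the price.

**Proposition 1.** *Buyers with linear or spending constraint utilities obey the law of every order. For each $r$, some indexed buyer obeys the law of order $r$, obeys the law of no other order, and violates gross substitutability.*

Prices $p$ and bundles $x_1,\dots,x_n$ form an *$\epsilon$-equilibrium* if two conditions hold. First, each $x_i$ is within $\epsilon$ of a convex combination of bundles that buyer $i$ demands at prices within a factor $e^{\epsilon}$ of $p$. Second, every good has $\sum_ix_{ij}\le1+\epsilon$, and every good with $p_j>\epsilon$ has $\sum_ix_{ij}\ge1-\epsilon$.

**Theorem 2.** *If the aggregate demand obeys the law of order $r$, then an $\epsilon$-equilibrium can be computed from demand queries, deterministically, in time polynomial in $n$, $m$ and $\log(1/\epsilon)$.*

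### 1.2 Accretive Operators and Contractions

An *operator* on a box $X\subset\mathbb R^m$ is a correspondence $F$ from $X$ to $[-M,M]^m$, where $M\ge1$, with a closed graph and nonempty convex values. A query at $x$ returns some element of $F(x)$ to any requested number of bits.

Let $\mathcal N_X(x)$ be the normal cone of $X$ at $x$. Its vectors can be positive in coordinate $j$ only if $x_j$ is at its upper bound, and negative only if $x_j$ is at its lower bound. A *force at $x$* is an element of $F(x)+\mathcal N_X(x)$. A *solution* is a point at which 0 is a force. Solutions exist by Kakutani's theorem. The operator is *$\lambda$-accretive* if
$$\langle f-f',g(x-x')\rangle\ge\lambda\|x-x'\|^r\qquad\text{for all }f\in F(x),\ f'\in F(x').\tag{2}$$
Adding normal vectors to $f$ and $f'$ can only increase the left side. So (2) holds for all forces, and the solution is unique when $\lambda>0$.

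**Theorem 3.** *Let $F$ be a $\lambda$-accretive operator on $[0,1]^m$ with solution $z^\star$, and let $0<\lambda,\epsilon<1$. Given $\lambda$, $M$ and $\epsilon$, a deterministic algorithm finds $x$ with $\|x-z^\star\|_\infty\le\epsilon$ in time polynomial in $m$ and $\log(M/(\lambda\epsilon))$.*

**Corollary 4.** *Let $T:[0,1]^m\to[0,1]^m$ satisfy $\|T(x)-T(x')\|\le(1-\lambda)\|x-x'\|$. If $\lambda>0$, its fixed point can be found to within $\epsilon$ in time polynomial in $m$ and $\log(1/(\lambda\epsilon))$. If $\lambda=0$, a point with $\|T(x)-x\|\le\epsilon$ can be found in time polynomial in $m$ and $\log(1/\epsilon)$.*

### 1.3 Local Convex Programs

A query at $x$ with answer $f$ reveals that $\langle f,g(x-z^\star)\rangle\ge0$. For $r=2$ this confines $z^\star$ to a halfspace. For even integers $r$, it is linear in the first $r-1$ powers of the coordinates of $z^\star$. For every other $r$, the function $g$ is singular at 0, and its translates span a space of infinite dimension.

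We therefore restrict the queries to a small cube. Seen from a point that is far from the cube in *every* coordinate, $g$ is a polynomial of low degree up to an exponentially small error. Convex programming can then cancel the answers against each other. All that remains is a nonnegative *pressure* on each face of the cube.

**Lemma 5.** *Let $A$ be an operator on a box $X$ whose sides have length at least 1. Let $c\in X$, $N\ge1$ and $0<\delta,\epsilon<1$. In time polynomial in $m$, $\log(MN/\epsilon)$ and the bit lengths of $X,c,\delta$, one can compute numbers $\pi_j^+,\pi_j^-\ge0$ with the following properties.*

1. *$\pi_j^\pm=0$ unless $c\pm\delta e_j\in X$.*
2. *There is a finitely supported random pair $(x,a)$, with $x\in X$, $\|x-c\|_\infty\le\delta$ and $a\in A(x)$, such that*
$$\mathbb E\langle a,g(x-y)\rangle\le\sum_j\Big(\pi_j^-g(c_j-\delta-y_j)-\pi_j^+g(c_j+\delta-y_j)\Big)+\epsilon\tag{3}$$
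*for every $y\in X$ that has $2\delta\le|y_j-c_j|\le5N$ for all $j$.*

If (3) held at the solution, moving the cube in the direction of the pressures would make steady progress. But the solution may be close to the cube in some coordinates, and there (3) says nothing. Our main lemma overcomes this, provided that some point with a moderate force differs from the solution in every coordinate.

**Lemma 6.** *Let $A$ be a 1-accretive operator with solution $z$, on a box $X\ni0$ whose sides have length at least 1. Let $N\ge m$ and $\|z\|\le N$. Suppose that some $u\in X$ has a force of $\ell_1$ norm at most $N$ and satisfies*
$$1/N\le|u_j-z_j|\le N\qquad\text{for all }j.$$
*Given $N$, but not $u$, one can compute $c$ with $\|c-z\|\le1/16$ in time polynomial in $N$, $\log M$ and the bit length of $X$.*

The accuracy here is only a constant, but the operator may be exponentially large. To obtain Theorem 3, we rescale the coordinates one at a time so that a suitable $u$ always exists.

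### 1.4 Related Work and Motivation

High-precision algorithms for Fisher markets have mostly rested on convexity. The program of Eisenberg and Gale [EG59] and that of Shmyrev [Shm09] capture linear utilities. The latter was rediscovered in [BDX10] and extended there to spending constraints, and Végh [Vég16] solved the extension in strongly polynomial time. Under weak gross substitutability in an exchange market, excess demand supplies a separating hyperplane and the ellipsoid method applies [CPV05]; see [BGH19] for an ascending-price algorithm. The classical law of demand (see [Hil83]) gives a monotone variational inequality, which the ellipsoid method also solves [NOR10]. Some assumption is needed, since separable piecewise-linear concave utilities are already PPAD-hard [CT09, VY11]. We know of no convex program for markets that mix the buyers of Proposition 1.

For contractions, Banach iteration takes time proportional to $1/\lambda$. Euclidean contractions can be solved in polynomial time by ellipsoid methods [STW93, HKS99]. Daskalakis and Papadimitriou [DP11] placed the contraction problem in CLS. Fearnley, Gordon, Mehta and Savani [FGMS20] placed its piecewise-linear $\ell_r$ version in UEOPL, and gave algorithms that are polynomial in fixed dimension. Polynomially many queries suffice for $\ell_\infty$, by Chen, Li and Yannakakis [CLY24], and for every $\ell_r$, by Haslebacher, Lill, Schnider and Weber [HLSW25]. Those methods query a center of a nonconvex region, and leave open whether the running time can be made polynomial. Corollary 4 gives polynomial time for every fixed rational $r\in(1,\infty)$.

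Several of our tools are borrowed. Accretive operators are due to Browder and Kato [Bro67, Kat67]. Extracting a distribution from a run of the ellipsoid method is the "ellipsoid against hope" of Papadimitriou and Roughgarden [PR08]; see also [NOR10, AFSZ25]. When $r$ is an even integer, that technique can be applied directly to the powers of the coordinates, and we claim no priority for this special case. Expanding a kernel away from its singularity is the idea behind the fast multipole method [GR87]. Comparing two points through a third that lies between them goes back to Minty [Min62]. Our contribution is the treatment of the singularity, in Lemma 6, and the scaling scheme that sustains its hypothesis.

**Organization:** Section 2 proves Lemma 5, and Section 3 proves Lemma 6. Section 4 proves Theorems 3 and 2. Section 5 lists open problems. The remaining proofs are in Appendix A.

## 2 The Local Convex Program

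We use the following standard consequence of the ellipsoid method. Its proof is in Appendix A.

**Lemma 7.** *Suppose that an oracle, given a rational $P\in\mathbb R^d$ with $\|P\|_2\le1$, returns a rational $v$ with $\|v\|_2\le\Lambda$ and $\langle v,P\rangle\le\epsilon$, where $0<\epsilon\le\Lambda$. Then a convex combination of returned vectors with Euclidean norm at most $3\epsilon$ can be found in time polynomial in $d$, $\log(\Lambda/\epsilon)$ and the length of the answers.*

*Proof of Lemma 5.* Let $\prod_j[c_j^-,c_j^+]$ be the intersection of $X$ with $c+[-\delta,\delta]^m$. Its sides have length at least $\delta$. Consider tuples $P=(P_1,\dots,P_m)$ of univariate polynomials of degree at most $D$, where $D\ge1$ is chosen below. Identify $P_j(t)$ with its coefficient vector in the variable $(t-c_j)/\delta$. Given $P$, the oracle returns a linear functional of a tuple $Q$:

- If some $P_j(c_j^+)<0$, it returns $Q\mapsto Q_j(c_j^+)$.
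- Otherwise, if some $P_j(c_j^-)>0$, it returns $Q\mapsto-Q_j(c_j^-)$.
- Otherwise each $P_j$ has a root in $[c_j^-,c_j^+]$. The oracle approximates one, $x_j$, by bisection. It queries $a\in A(x)$ and returns $Q\mapsto\sum_ja_jQ_j(x_j)$.

In each case the value at $P$ is negative or as small as we wish. Let $\epsilon'>0$, and absorb the rounding of the answers into it. Lemma 7 gives nonnegative weights $\alpha_l,\pi_j^\pm$ of total 1 such that, for all $Q$,
$$\Big|\sum_l\alpha_l\sum_ja_j^lQ_j(x_j^l)+\sum_j\big(\pi_j^+Q_j(c_j^+)-\pi_j^-Q_j(c_j^-)\big)\Big|\le\epsilon'\|Q\|_2.\tag{4}$$

Put $\alpha=\sum_l\alpha_l$, and take $Q_j(t)=\big(t-\tfrac12(c_j^-+c_j^+)\big)/\delta$. Then (4) gives $(1-\alpha)/2\le\alpha mM+\epsilon'\sqrt{2m}$. Hence $\alpha\ge1/(6mM)$ once $\epsilon'\sqrt{2m}\le1/4$. Divide all the weights by $\alpha$. The $\alpha_l$ now define the random pair $(x,a)$, and the pressures sum to at most $6mM$.

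For $y$ as in the statement and $|t-c_j|\le\delta$,
$$g(t-y_j)=g(c_j-y_j)\sum_{i\ge0}\binom{r-1}{i}\Big(\frac{\delta}{c_j-y_j}\Big)^i\Big(\frac{t-c_j}{\delta}\Big)^i.$$
The $i$th coefficient is $O(N^{r-1}2^{-i})$. Let $Q_j$ be this series truncated at degree $D$. Choose $D$ and $\log(1/\epsilon')$ to be large multiples of $\log(2mMN/\epsilon)$. Then (4) gives (3), with $c_j^\pm$ in place of $c_j\pm\delta$.

If $c_j^+\ne c_j+\delta$, then $c_j^+$ is the upper bound of $X$ in coordinate $j$. So $-\pi_j^+g(c_j^+-y_j)\le0$, and resetting $\pi_j^+$ to 0 preserves the inequality. Lower faces are treated in the same way. □

## 3 Following the Pressures

In this section we prove Lemma 6. We write $\mathrm{poly}$ for a positive quantity of the form $CN^C$, where $C$ depends only on $r$ and may change from line to line. It never depends on $M$ or $\delta$. Let
$$\gamma=\min(1,r-1),\qquad k=\lfloor1/\gamma\rfloor,\qquad\rho=1/64.$$
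Note that $(k+1)\gamma>1$. On $[-\mathrm{poly},\mathrm{poly}]$, the function $g$ is $\gamma$-Hölder with constant $\mathrm{poly}$.

Fix a positive rational constant $\epsilon_0\le(\rho/4)^r/2$. The parameter $\delta$ is a power of 2, chosen last as a sufficiently small inverse polynomial in $N$.

**Algorithm: Pressure Descent**
**initialize:** $c=0$.
**repeat** $\mathrm{poly}/\delta^2$ **times:**

1. Compute the pressures of Lemma 5 at $c$, with error $\epsilon_0$. If they all vanish, leave $c$ unchanged.
2. Otherwise normalize them to have sum 1. Add $\frac\delta2(\pi^+-\pi^-)$ to $c$, rounding each coordinate of this step toward zero to a multiple of $\delta^3$.

By the first property in Lemma 5, $c$ stays in $X$.

### 3.1 The Potential Function

For $w\in[0,1]$, let
$$h_j^w(t)=g(t-z_j)+w\,g(t-u_j).$$
Let $Y_j^w(t)$ be the unique $Y$ with $h_j^w(Y)=g(t-Y)$, and let $\psi_j^w(t)$ be the common value of the two sides. In particular, $\psi_j^0(t)=g((t-z_j)/2)$.

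Put $\theta=\theta_0/(mN^r)$, where the constant $\theta_0\in(0,1/4]$ is small enough for (5) and (7) below. Define
$$\Psi_j(t)=\frac1\theta\int_\theta^{2\theta}\psi_j^w(t)\,dw,\qquad V(c)=\sum_j\int_{z_j}^{c_j}\Psi_j(t)\,dt.$$
The following one-dimensional facts are proved in Appendix A.

**Lemma 8.** *For $t,t'\in[z_j-3N,z_j+3N]$:*

(a) *$\psi_j^w$ is increasing, and $|\psi_j^w(t)-\psi_j^{w'}(t)|\le(4N)^{r-1}|w-w'|$ for $w,w'\in[0,1]$.*

(b) *For every $\tau>0$, the set $\{w\in[\theta,2\theta]:|h_j^w(t)|\le\tau\}$ is empty or an interval of length at most $2(2N)^{r-1}\tau$.*

(c) *If $t<t'$, then $\Psi_j(t')-\Psi_j(t)\ge\kappa(t'-t)$, where $\kappa=1/\mathrm{poly}$.*

(d) *On $[\theta,2\theta]$, the $(k-1)$th derivative of $w\mapsto\psi_j^w(t)$ exists and is Lipschitz with constant $\mathrm{poly}$.*

Let $\beta=2^{1-r}/r$. By (a), $V$ is convex on $\{c:\|c-z\|\le3N\}$, and there
$$\big|V(c)-\beta\|c-z\|^r\big|\le6mN\theta(4N)^{r-1}\le\beta\rho^r/2.\tag{5}$$

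**Lemma 9.** *If $\rho\le\|c-z\|\le2N$, then an iteration decreases $V$ by at least $\kappa\delta^2/16$.*

We first deduce Lemma 6 from this.

*Proof of Lemma 6.* An iteration moves $c$ by at most $\delta/2<\rho$. If it starts within $\rho$ of $z$, then by (5) it ends with $V\le\beta(2^r+\frac12)\rho^r$. If it starts at a distance between $\rho$ and $2N$, then Lemma 9 applies. By induction, $V\le\beta(N^r+\rho^r/2)$ throughout, and so $\|c-z\|\le2N$ throughout.

Since $V\ge-\beta\rho^r/2$, one of the first $\mathrm{poly}/\delta^2$ iterates is within $\rho$ of $z$. From then on $V\le\beta(2^r+\frac12)\rho^r$. By (5), the last iterate has $\|c-z\|^r\le(2^r+1)\rho^r\le(3\rho)^r$. □

### 3.2 Avoiding the Singularity

Fix $c$ with $\rho\le\|c-z\|\le2N$, and its pressures. Let
$$S(w)=\sum_j\Big(\pi_j^-\psi_j^w(c_j-\delta)-\pi_j^+\psi_j^w(c_j+\delta)\Big).$$

**Lemma 10.** *We have $S(w)>0$ for all $w\in[\theta,2\theta]$ outside a union of $m$ intervals, each of length at most $\mathrm{poly}\cdot\delta^\gamma$.*

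*Proof.* The sign of $S$ is unaffected by normalization, so we use the pressures as Lemma 5 returns them. Let $(x,a)$ be the random pair of that lemma. Define $y=y(w)$ by
$$h_j^w(y_j)=\mathbb E\,g(x_j-y_j)\qquad\text{for all }j.\tag{6}$$
The left side increases in $y_j$ and the right side decreases. So $y_j$ is unique, and it lies in the convex hull of $z_j$, $u_j$ and the values of $x_j$. Hence $y\in X$, $|y_j-z_j|\le3N$ and $|y_j-c_j|\le5N$.

Take any $b\in A(y)$, and let $f$ be the given force at $u$. Accretivity gives
$$\mathbb E\langle a-b,g(x-y)\rangle\ge\mathbb E\|x-y\|^r,\qquad\langle b,g(y-z)\rangle\ge\|y-z\|^r,\qquad w\langle b-f,g(y-u)\rangle\ge0.$$
Add these inequalities. The vector $b$ may be exponentially large, but by (6) it cancels exactly. For $m\delta\le\rho/2$ we have $\|x-z\|\ge\rho/2$, so one of $\|x-y\|$ and $\|y-z\|$ is at least $\rho/4$. Therefore
$$\mathbb E\langle a,g(x-y)\rangle\ge(\rho/4)^r-2\theta N(4N)^{r-1}>\epsilon_0.\tag{7}$$

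Suppose that $|y_j-c_j|\ge2\delta$ for all $j$. Then (3) and (7) give
$$\sum_j\Big(\pi_j^-g(c_j-\delta-y_j)-\pi_j^+g(c_j+\delta-y_j)\Big)>0.$$
Since $|x_j-c_j|\le\delta$, equation (6) implies $Y_j^w(c_j-\delta)\le y_j\le Y_j^w(c_j+\delta)$. Hence
$$g(c_j-\delta-y_j)\le\psi_j^w(c_j-\delta),\qquad g(c_j+\delta-y_j)\ge\psi_j^w(c_j+\delta),$$
and $S(w)>0$.

Suppose instead that $|y_j-c_j|<2\delta$ for some $j$. Then $|h_j^w(y_j)|\le g(3\delta)$ by (6). Hölder continuity gives $|h_j^w(c_j)|\le\mathrm{poly}\cdot\delta^\gamma$. By Lemma 8(b), this confines $w$ to one interval of the stated length for each $j$. □

We now show that the exceptional values of $w$ cost $o(\delta)$, whereas the width of the cube provides a margin of order $\delta$.

*Proof of Lemma 9.* For small $\delta$, the exceptional intervals do not cover $[\theta,2\theta]$. So the pressures do not all vanish, and we normalize them to have sum 1. Let $E$ be the union of the exceptional intervals.

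By equivalence of norms, there is a constant $C_k\ge1$ such that $\max_I|q|\le C_k|I|^{-1}\int_I|q|$ for every interval $I$ and every polynomial $q$ of degree less than $k$. Divide $[\theta,2\theta]$ into equal intervals of length $\ell$, where
$$2C_k|E|\le\ell\le\mathrm{poly}\cdot\delta^\gamma.$$
At most $2m$ of them meet $E$, and $S$ is positive on the others.

Let $I$ be one that meets $E$. By Lemma 8(d) and Taylor's theorem, $S$ is within $\tau=\mathrm{poly}\cdot\ell^k$ of a polynomial of degree less than $k$ on $I$. Add $\tau$ to that polynomial and call the result $q$, so that $S\le q\le S+2\tau$ on $I$. Then $q\ge0$ on $I\setminus E$, whence
$$\int_Iq\ \ge\ \int_I|q|-2|E|\max_I|q|\ \ge\ 0.$$
So $\int_IS\ge-2\tau\ell$. Summing over the intervals and dividing by $\theta$ gives
$$\sum_j\Big(\pi_j^-\Psi_j(c_j-\delta)-\pi_j^+\Psi_j(c_j+\delta)\Big)\ge-\mathrm{poly}\cdot\delta^{(k+1)\gamma}\ge-\kappa\delta/4.\tag{8}$$
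The last inequality holds for an inverse polynomial $\delta$, because $(k+1)\gamma>1$.

Let $c'=c+\frac\delta2(\pi^+-\pi^-)$, so that $|c_j'-c_j|\le\delta/2$. Lemma 8(c) gives
$$\Psi_j(c_j-\delta)+\kappa\delta/2\le\Psi_j(c'_j)\le\Psi_j(c_j+\delta)-\kappa\delta/2.$$
By convexity and (8),
$$V(c')-V(c)\le\frac\delta2\sum_j(\pi_j^+-\pi_j^-)\Psi_j(c'_j)\le\frac\delta2\Big(\frac{\kappa\delta}4-\frac{\kappa\delta}2\Big)=-\frac{\kappa\delta^2}8.$$
Rounding the step changes $V$ by at most $\mathrm{poly}\cdot\delta^3\le\kappa\delta^2/16$. □

## 4 The Scaling Algorithm

In this section we prove Theorem 3. Here $\mathrm{poly}$ refers to polynomials in $m$ alone. Let $R=m\lceil16^r\rceil$ and $K=16mR$.

The algorithm maintains a center $o\in[0,1]^m$, widths $s_j\le1$ and a level $\eta>0$. These define *scaled coordinates* $\hat x$ and a scaled operator:
$$x_j=o_j+s_j\hat x_j,\qquad\hat F_j(\hat x)=s_j^{r-1}F_j(x)/\eta.$$
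The scaled box $X$ contains 0 and has sides of length at least 1. Forces transform in the same way as $F$, and
$$\langle\hat f-\hat f',g(\hat x-\hat x')\rangle=\eta^{-1}\langle f-f',g(x-x')\rangle.\tag{9}$$
So $\hat F$ is 0-accretive. Within a phase, all points and forces are scaled, and we omit their hats.

**Algorithm: Push and Rescale**
**initialize:** $o=0$, $s_j=1$ for all $j$, and $\eta=\lceil mM\rceil$.
**repeat** until every $s_j\le\epsilon$, then return $o$:

1. For each $j$ and each sign, let $z^{j\pm}$ be the solution of the 1-accretive operator $\hat F(x)+x\mp Re_j$ on $X$. Use Lemma 6 to compute $c^{j\pm}$ within $1/16$ of it.
2. Put $L_j=c_j^{j-}-\frac18$ and $U_j=c_j^{j+}+\frac18$. Call $j$ *pinned* if $U_j-L_j\le1$.
3. For each pinned $j$, move coordinate $j$ of the center to the scaled position $(L_j+U_j)/2$, clipped to the box, and halve $s_j$. If no coordinate is pinned, halve $\eta$.

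A *witness for $j$* is a point $u^j\in X$ at which $\hat F$ has a force of $\ell_1$ norm at most $K$, and which satisfies
$$d_j:=|u_j^j-z_j^\star|\ge1/4,\qquad\|u^j-z^\star\|_\infty\le Kd_j.$$
The *invariant* is that $\|z^\star\|_\infty\le1$ and every coordinate has a witness. Witnesses appear only in the analysis.

**Lemma 11.** *If $\|z^\star\|_\infty\le1$, then $\|z^{j\pm}-z^\star\|\le2R$, and $\hat F$ has a force of $\ell_1$ norm at most $4mR$ at $z^{j\pm}$. Moreover,*
$$z_j^{j-}-\tfrac1{16}\le z_j^\star\le z_j^{j+}+\tfrac1{16}.$$

*Proof.* By symmetry, consider $z=z^{j+}$, and let $d=\|z-z^\star\|$. The vector $Re_j-z$ is a force of $\hat F$ at $z$. Accretivity and Hölder's inequality give
$$R\,g(z_j-z_j^\star)\ge\langle z,g(z-z^\star)\rangle\ge d^r-\|z^\star\|d^{r-1}.$$
The left side is at most $Rd^{r-1}$, so $d\le R+\|z^\star\|\le2R$. Thus $\|z\|\le3R$, which bounds the force. The right side is at least $-\|z^\star\|^r\ge-m$, so $z_j-z_j^\star\ge-1/16$. □

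The next lemma merges the $m$ witnesses into the single point that Lemma 6 needs.

**Lemma 12.** *Under the invariant, for every $z\in\mathbb R^m$ there is $u\in X$ such that $\|u-z^\star\|_\infty\le1$, $|u_j-z_j|\ge1/\mathrm{poly}$ for all $j$, and $\hat F$ has a force of $\ell_1$ norm at most $\mathrm{poly}$ at $u$.*

*Proof.* Translate so that $z^\star=0$. Define $\nu$ by $m\nu(K+4)^{r-1}=g(1/16)$. For $\zeta\in[0,1]^m$, let
$$H_j(t)=g(t)+\nu\sum_i\zeta_i\,g\big((t-u_j^i)/d_i\big).$$
For $|t|\le1$, each argument in the sum has absolute value at most $K+4$. So the increasing function $H_j$ has its root $y_j$ in $[-\frac1{16},\frac1{16}]$, and it is $\gamma$-Hölder on $[-1,1]$ with constant $\mathrm{poly}$. The root lies in the convex hull of $0,u_j^1,\dots,u_j^m$, so $y\in X$.

If $|z_j|\ge1/8$, then $|y_j-z_j|\ge1/16$. Otherwise $|z_j-u_j^j|\ge d_j/2$, so $H_j(z_j)$ is affine in $\zeta_j$ with a slope of absolute value at least $2^{1-r}\nu$. For uniformly random $\zeta$, the event $|H_j(z_j)|\le2^{-r}\nu/(2m)$ then has probability at most $1/(2m)$. Fix a $\zeta$ that avoids all these events. By Hölder continuity, there is $\mu=1/\mathrm{poly}\le1/32$ such that $|y_j-z_j|\ge2\mu$ for all $j$.

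Let $u$ be a solution of $\hat F$ on the smaller box $X\cap(y+[-\mu,\mu]^m)$. Then $\|u\|_\infty\le1$ and $|u_j-z_j|\ge\mu$. The normal cone of the smaller box is the sum of the normal cones of $X$ and of the cube. Hence $u$ has a force $f$, relative to $X$, such that $f_j\ne0$ only if $|u_j-y_j|=\mu$ and $f_j(u_j-y_j)<0$. In such a coordinate, $H_j(u_j)$ has the sign of $u_j-y_j$, and $|H_j(u_j)|\ge|g(u_j)-g(y_j)|\ge1/\mathrm{poly}$. So
$$\sum_jf_jH_j(u_j)\le-\|f\|_1/\mathrm{poly}.$$
On the other hand, let $f^i$ be the force at $u^i$. Comparing $u$ with $z^\star$ and with each $u^i$ gives
$$\sum_jf_jH_j(u_j)\ge\nu\sum_i\zeta_i\big\langle f^i,g((u-u^i)/d_i)\big\rangle\ge-K.$$
Hence $\|f\|_1\le\mathrm{poly}$. □

Under the invariant, Lemmas 11 and 12 supply the hypotheses of Lemma 6 for every operator in Step 1, with $N$ a fixed polynomial in $m$.

**Lemma 13.** *The invariant holds at the start of every phase.*

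*Proof.* Initially $\|z^\star\|_\infty\le1$, and every point has a force of $\ell_1$ norm at most 1. Moving coordinate $j$ of $z^\star$ by $1/2$ within the box gives a witness for $j$.

Consider a phase that starts with the invariant. By Lemma 11, $z_j^\star\in[L_j,U_j]$. If $j$ is pinned, the new center is within $1/2$ of $z_j^\star$ before $s_j$ is halved. So $\|z^\star\|_\infty\le1$ is preserved.

If $j$ is not pinned, then $z_j^{j+}-z_j^{j-}>5/8$. So one of the points $z^{j\pm}$ has $d_j\ge1/4$, and we take it as a fresh witness. Its force has norm at most $4mR$, and its distance from $z^\star$ is at most $2R\le8Rd_j$. Step 3 at most doubles forces and distances, and does not change this $d_j$. The point is therefore a witness after Step 3.

If $j$ is pinned, we keep its old witness. In this phase $\eta$ is unchanged, so no force grows. Also $d_j$ doubles, while $\|u^j-z^\star\|_\infty$ at most doubles. □

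*Proof of Theorem 3.* By the invariant, the output is within $\epsilon$ of the solution in every coordinate. It remains to count the phases.

Suppose that $\eta$ is halved. Then every coordinate has a fresh witness, and some coordinate has $s_j>\epsilon$. Applying (2) and (9) to its witness and $z^\star$ gives
$$\lambda(\epsilon/4)^r\le\eta\cdot4mR(2R)^{r-1}.$$
Hence $\eta\ge\lambda\epsilon^r/\mathrm{poly}$ throughout.

Next suppose that $s_j^{r-1}M\le\eta$, so that $|\hat F_j|\le1$ everywhere. Then $z_j^{j+}$ is at its upper bound or is at least $R-1\ge1$. Likewise, $z_j^{j-}$ is at its lower bound or is at most $-1$. The side of $X$ contains 0 and has length at least 1, so $z_j^{j+}-z_j^{j-}\ge1$. Thus $j$ is not pinned. Since $\eta$ never increases, $s_j\ge\min\{1,\frac12(\eta/M)^{1/(r-1)}\}$ throughout.

Let $L=\log(2mM/(\lambda\epsilon))$. Every phase halves $\eta$ or some $s_j$, so there are $O(mL)$ phases. The coordinates of $o$, the $s_j$ and $\eta$ are dyadic rationals with $O(L)$ bits. The operators of Step 1 are bounded by $2^{O(L)}$ on $X$, and a query to one of them is answered by one query to $F$. By Lemma 6, each phase takes time polynomial in $m$ and $L$. □

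### 4.1 Application to Fisher Markets

*Proof of Theorem 2.* Assume $\epsilon\le1/2$, and put $\tau=\epsilon^2/8$. We use the variables $y=\phi(p)$ on a cube $[y^-,y^+]^m$. Here $y^-\le\phi(\tau/2)$ and $y^+\ge\phi(4)$ are rationals within a factor 2 of these bounds. Define
$$F(y)=\Big\{(1-x_j-\tau/p_j)_{j}:\ x\in\textstyle\sum_iD_i(p)\Big\},\qquad p=g(y).$$
Since $x_j\le1/p_j$, this operator is bounded by $M=O(1/\tau)$. The term $-\tau/p_j$ has derivative $\Omega(\tau)$ in $y_j$. Together with (1), this makes $F$ $\Omega(\tau)$-accretive. Theorem 3 therefore applies after a uniform rescaling of the cube.

We have $F_j<0$ on the lower face and $F_j>0$ on the upper face. So the solution $y^\star$ is interior, and $0\in F(y^\star)$. Its prices satisfy $p_j^\star=p_j^\star x_j^\star+\tau\in[\tau,2]$.

It remains to find bundles. Choose $t=\epsilon^{O(1)}$ so that every point within $3t$ of $y^\star$ in $\ell_\infty$ lies in the cube and has prices within a factor $e^{\epsilon/4}$ of $p^\star$. For a parameter $\mu<1$, compute $\tilde y$ within $\mu t$ of $y^\star$. Given $P$ with $\|P\|_2\le1$, query all buyers at a rational price vector whose $y$ is within $\mu t$ of $\tilde y-t\phi(P)$. Let $f\in F(y)$ be the result.

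In each coordinate, $g((y-y^\star)/t)=-P+O(\mu^\gamma)$. Since $\langle f,g(y-y^\star)\rangle\ge0$, we obtain $\langle f,P\rangle\le O(mM\mu^\gamma)$. Take $\mu=(\epsilon/m)^{O(1)}$, and request enough bits, so that this is at most $\epsilon/12$ after rounding. Lemma 7 gives a convex combination of such vectors $f$ with norm at most $\epsilon/4$.

Give each buyer the same convex combination of her answers, and let $p$ be any one of the queried price vectors. The first equilibrium condition holds by construction. Moreover, $\sum_ix_{ij}$ is within $\epsilon/2$ of 1 minus the weighted average of $\tau/p_j'$ over the queried prices $p'$. That average is nonnegative, and it is at most $\epsilon/4$ if $p_j>\epsilon$. This gives the second condition. □

## 5 Conclusion and Future Work

Several questions remain open.

- Our results exclude $r=1$ and $r=\infty$, and the degree of our polynomial is unbounded as $r$ approaches either one. Corollary 4 for $r=\infty$ would solve simple stochastic games (see [CLY24]), and for $r=1$ it would solve ARRIVAL [Has25].
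- The degree is large even for moderate $r$, and we have not tried to reduce it. Is there a practical version of the algorithm?
- Our algorithm is centralized. Can a distributed rule in the style of proportional response achieve a $\log(1/\epsilon)$ dependence under the law of order $r$?
- Is there a single convex program of polynomial size for these markets, as there is for spending constraints?

## A Missing Proofs

*Proof of Proposition 1.* A spending constraint buyer has segments, each with a good, a positive rate of utility and a cap on spending. She fills them in decreasing order of utility per unit of money, so her total spending is the same at all prices. A linear buyer has one uncapped segment for each good that she values.

Let $b$ and $b'$ be her spending vectors at $p$ and $p'$. Put $t_j=p_j'/p_j$ and $G(t)=g(\phi(t)-1)$. The function $G$ is increasing and has the sign of $t-1$, so $G(t)/t\le G(t)$. The left side of (1) equals
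$$\sum_jG(t_j)\big(b_j'/t_j-b_j\big)\le\sum_jG(t_j)(b_j'-b_j).$$
Suppose that a segment of good $j$ gains money and a segment of good $l$ loses money. The first is no better than the second at $p$, and no worse at $p'$. Hence $t_j\le t_l$. Gains and losses have the same total, so the last sum is at most 0.

For a continuously differentiable demand, let $J_{jl}=-p_jp_l\,\partial x_j/\partial p_l$. Differentiating and integrating along segments in the variables $\phi(p)$ shows that (1) is equivalent to $\langle g(v),Jv\rangle\ge0$ for all $p$ and $v$. An indexed buyer with unit budget has
$$J=\begin{pmatrix}1-\sigma&\sigma'\\0&\sigma-\sigma'\end{pmatrix}.$$
If $\sigma'\ge0$, it suffices to test $v=(1,-t)$ with $t>0$. The law then reads
$$\sigma'\le\omega(\sigma):=\inf_{t>0}\frac{1-\sigma+\sigma t^r}{t+t^r}.$$

Let $\sigma_0=(1+1/r)/2$. Young's inequality gives $1-1/r-t+t^r/r\ge0$, with equality at $t=1$. So $\omega(\sigma_0)=1/2$. The function $\omega$ is concave, hence locally Lipschitz on $(0,1)$. Take a smooth $\chi:(0,1)\to[0,1]$ with compact support and $\chi(\sigma_0)=1$, and let $\sigma$ solve $\sigma'=\chi(\sigma)\omega(\sigma)$ with $\sigma(0)=\sigma_0$. This buyer obeys the law of order $r$.

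At $p_2=1$, the law of order $r'$ would require $1-1/r-t+t^{r'}/r\ge0$ for all $t>0$. For $r'\ne r$, this function has a simple zero at $t=1$, so it takes negative values. Finally, at $p_2=1$ her demand for good 1 strictly decreases in $p_2$, which violates gross substitutability. □

*Proof of Corollary 4.* By Hölder's inequality, $F(x)=x-T(x)$ is $\lambda$-accretive. The fixed point of $T$ is its solution, so Theorem 3 proves the first claim. For the second, apply the first to $(1-\mu)T$ with $\mu=\epsilon/(3m)$. Its fixed point $z$ has $\|T(z)-z\|\le\epsilon/3$, and any $x$ with $\|x-z\|\le\epsilon/3$ has $\|T(x)-x\|\le\epsilon$. □

*Proof of Lemma 7.* Run the central-cut ellipsoid method [GLS88] from the unit ball. At a center outside the ball, cut with a hyperplane that keeps the ball. At a center $P$ inside it, query the oracle and keep $\{Q:\langle v,Q\rangle\ge\langle v,P\rangle\}$. After polynomially many steps, on numbers of polynomial length, the ellipsoid has less volume than a ball of radius $\epsilon/(2\Lambda)$.

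Suppose that the convex hull of the returned vectors were farther than $3\epsilon$ from 0. Then some unit vector $Q$ would have $\langle v,Q\rangle>3\epsilon$ for all of them. The ball of radius $\epsilon/(2\Lambda)$ about $Q/2$ would survive every cut, which is a contradiction. The point of the hull nearest to 0 is found by convex quadratic programming. □

*Proof of Lemma 8.* We drop the index $j$. The point $Y=Y^w(t)$ lies in the convex hull of $z$, $u$ and $t$. So $|Y-z|\le3N$ and $|Y-u|\le4N$.

(a) Increasing $t$ increases $Y$, and hence increases $\psi^w(t)=h^w(Y)$. For the second claim, let $Y'=Y^{w'}(t)$, and assume by symmetry that $Y\ge Y'$. Then $\psi^w(t)=g(t-Y)\le\psi^{w'}(t)$. Also
$$\psi^w(t)=h^w(Y)\ge h^w(Y')=\psi^{w'}(t)+(w-w')g(Y'-u).$$

(b) The function $h^w(t)$ is affine in $w$ with slope $g(t-u)$. This proves the claim if $|t-u|\ge1/(2N)$. Otherwise $|t-z|\ge1/(2N)$, and $|h^w(t)|\ge\frac12(2N)^{1-r}$ because $w\le1/2$. Then either the set is empty or the claimed bound is at least 1.

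(c) Fix $t$. By (b), at least half of the values $w\in[\theta,2\theta]$ have $|h^w(t)|\ge\theta(2N)^{1-r}/4$. Since
$$|h^w(t)|\le|h^w(t)-h^w(Y)|+|g(t-Y)|\le\mathrm{poly}\cdot|t-Y|^\gamma,$$
these values have $|t-Y|\ge1/\mathrm{poly}$. For them, $g$ has slope at least $1/\mathrm{poly}$ within distance $1/\mathrm{poly}$ of $t-Y$. The same is true of $h^w$ near $Y$, because $Y$ is at least $1/(2N)$ away from $z$ or from $u$.

Now increase $t$ by a sufficiently small $\tau$. Both $Y$ and $t-Y$ increase, and one of them does so by at least $\tau/2$. So $\psi^w=h^w(Y)=g(t-Y)$ increases by at least $\tau/\mathrm{poly}$. For the remaining values of $w$ it does not decrease. Average over $w$, and add up such increments.

(d) If $k=1$, this follows from (a). Otherwise $r<2$ and $1/(r-1)\ge k\ge2$. So $\phi$ has $k-1$ derivatives, and on $[-\mathrm{poly},\mathrm{poly}]$ they are bounded and Lipschitz with constant $\mathrm{poly}$.

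Write $(v_1,v_2,v_3)=(z,u,t)$ and $(w_1,w_2,w_3)=(1,w,1)$, so that
$$\sum_iw_i\,g(Y-v_i)=0.$$
Fix $w\in[\theta,2\theta]$. One of the first two terms has absolute value at least $\theta(2N)^{1-r}$. Since the terms sum to zero, another has at least half of that. So $Y$ is at distance at least $1/\mathrm{poly}$ from two of the three points. Let $v_i$ be the remaining point, and put $\xi=g(Y-v_i)$. Near the fixed $w$,
$$\xi=\Phi\big(w,v_i+\phi(\xi)\big),\qquad\text{where }\Phi(w,Y)=-\frac1{w_i}\sum_{l\ne i}w_l\,g(Y-v_l).$$
Here $\Phi$ is smooth, its derivatives of each fixed order are bounded by $\mathrm{poly}$, and $\partial_Y\Phi\le0$. The implicit function theorem gives
$$\frac{d\xi}{dw}=\frac{\partial_w\Phi}{1-\phi'(\xi)\,\partial_Y\Phi}.$$
The denominator is at least 1. Differentiating $k-2$ more times shows that the first $k-1$ derivatives of $\xi$ are bounded and Lipschitz with constant $\mathrm{poly}$. The same then holds for $Y=v_i+\phi(\xi)$.

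If $i=3$, then $\psi^w(t)=-\xi$. Otherwise $\psi^w(t)=g(t-Y)$ with $|t-Y|\ge1/\mathrm{poly}$. In both cases the claim holds near $w$. The constant does not depend on $w$, so the claim holds on all of $[\theta,2\theta]$. □
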